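\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\ZZ{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\Ind{{\mathbb I}}
\def\e{\varepsilon}
\def\w{\widehat}
\def\ww{\widetilde}
\def\Err{{\cal E}}
\def\Gaps{{\cal S}}

\title{On sparse sampling for time-invariant classes of sequences:\\ the optimal exponent in the trade-off between decay and robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies how robustly the members of a dense shift-invariant subspace of $\ell_2$ can be recovered from their subsequences. For every $\alpha\in(1/2,1)$, there is a causal filter, arbitrarily close to the identity and with impulse response $O(t^{-\alpha})$, whose input can be recovered from the output samples on any set of integers with bounded gaps, provided that the input is summable. For inputs in the unit ball of $\ell_1$, noise of $\ell_2$-norm $\sigma$ causes an $\ell_2$-error of at most $\sigma^{2-2\alpha-o(1)}$ for the entire sequence. The exponent is optimal: for samples on $m\ZZ$, it cannot be exceeded in any Banach space with isometric shifts that contains one sequence with this decay and with spectrum of measure greater than $2\pi/m$. If no rate is required, then a suitable impulse response with full spectrum exists under a given positive monotone envelope exactly when the envelope is not summable. An application to integrable band-limited functions is given.

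\medskip
\noindent{\bf Keywords}: sparse sampling, Nyquist rate, time invariance, H\"older stability, random filters.

\noindent{\bf MSC classification}: 94A20, 94A12, 42A61.
\end{abstract}

\section{Introduction}
The paper studies the limits of robust recovery from subsequences for classes of sequences that are dense in $\ell_2$ and invariant under time shifts. For such classes, the best possible dependence of the error on the noise is governed by the rate at which the sequences decay in time.

By the Sampling Theorem, the sequences with spectrum in a given arc of length $2\pi/m$ are determined by their values on $m\ZZ$. For the class of all sequences with spectrum in a set of larger measure, aliasing destroys uniqueness. Non-equidistant samples can give uniqueness below the critical rate for functions with disconnected spectrum \cite{La64,OU}, but they cannot give stability \cite{La67}.

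Dokuchaev \cite{D16} showed that the picture changes for classes that are not defined by the support of the spectrum. Using what he called branching spectrum degeneracy, he constructed, for each $m$, a class that is dense in $\ell_2$ and whose members are determined by their values on $m\ZZ$. He later weakened the degeneracy condition \cite{D18} and treated arbitrarily sparse non-periodic sampling sets \cite{D19}. In these works, the class is designed for a given sampling set, and the adjustment that moves a signal into the class is not time-invariant. Robustness is proved for finitely many recovered values, and without a rate.

Two other lines of work are close to ours. Atzmon and Olevskii \cite{AO} found functions whose integer translates span $L_p(\R)$, $p>2$. By duality, a convolution followed by sampling on a lattice can be injective on $L_q(\R)$, $1<q<2$. This is the closest qualitative precedent known to us. In compressed sensing, a random filter followed by subsampling was proposed in \cite{T,Ro} and analysed in \cite{RRT,KMR,MRW}. These results concern vectors of a given finite length and sparsity, and the sampling set is either fixed before the filter is drawn or is drawn independently. The filter has no decay and is far from the identity. For well localized generators, on the other hand, sampling is governed by Wiener's lemma and by density conditions; see \cite{ABK,GRS}. We are not aware of an earlier result that relates the decay of a generator to the order of stability below the Nyquist rate.

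The present paper asks how far the conclusions of \cite{D16} can be strengthened. We look for a dense class with the following properties:
\begin{itemize}
\item[(i)] it is invariant under time shifts, and a small time-invariant filtering moves any summable sequence into it;
\item[(ii)] the same class serves all decimation factors and, more generally, all sampling sets with bounded gaps;
\item[(iii)] the entire sequence is recovered, with an $\ell_2$-error bounded by a power of the noise level.
\end{itemize}
Property (iii) needs an a priori bound in a norm stronger than that of $\ell_2$, since a dense class contains sequences arbitrarily close to an unobserved unit impulse.

We obtain such a class by adding a faint echo that decays as $t^{-\alpha}$, $1/2<\alpha<1$. Under a bound on the $\ell_1$-norm of the input, recovery is H\"older continuous with every exponent below $2-2\alpha$ (Theorem \ref{ThUp}). A single sequence with this decay and with spectrum too large for the sampling rate excludes every exponent above $2-2\alpha$, for any time-invariant class containing it and for any algorithm (Theorem \ref{ThLow}). If no rate is required, the threshold for the decay is summability (Theorem \ref{ThEnv}). Unlike the constructions in \cite{D16,D18,D19}, our filters are selected at random, and recovery requires solving a convex feasibility problem.

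The main difficulty is that the sampling set may depend on both the filter and the signal, and that the weak long echo of one part of the signal could be cancelled on this set by the strong short echo of another part. We exclude this by an inequality that improves itself. A H\"older estimate controls the short echoes, a small ball estimate then detects the long ones, and the outcome is a H\"older estimate with a better exponent.

\subsubsection*{Some definitions}
We write $\|x\|_r$ for the norm in the complex space $\ell_r=\ell_r(\ZZ)$, and $\|x\|_{\ell_r(I)}$ for the norm of the restriction of $x$ to $I$. Intervals of time indices consist of integers. The unit impulse at $u$ is $e_u$, and $\Ind$ denotes an indicator. A sequence is {\em causal} if it vanishes for $t<0$.

For $x\in\ell_2$, let $\w x(\omega)=\sum_t x(t)e^{-i\omega t}$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of $2\pi$-periodic functions refer to the measure $d\omega/2\pi$. The {\em spectrum} of $x$ is the set $\{\omega\in(-\pi,\pi]:\w x(\omega)\ne0\}$, defined up to a null set. It is {\em full} if it has measure $2\pi$.

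Let $\Gaps_m$ be the family of sets $\Lambda\subset\ZZ$ that meet every interval of $m$ consecutive integers. A set has {\em bounded gaps} if it belongs to some $\Gaps_m$.

The Fej\'er kernel $F_N(\lambda)=\sum_t(1-|t|/N)_+e^{-i\lambda t}$ satisfies $0\le F_N(\lambda)\le C\min(N,N^{-1}\lambda^{-2})$ on $[-\pi,\pi]$. Hence
\begin{equation}\label{fejer}
\int_{-\pi}^{\pi}F_N(\lambda)|\lambda|^s\,d\lambda\le C_sN^{-s},\qquad 0<s<1.
\end{equation}

\section{The main results}
\subsection*{Time-invariant classes and the recovery error}
\begin{definition}
A time-invariant class is a Banach space $X$, continuously embedded in $\ell_2$, on which all time shifts act as isometries. For $\Lambda\subset\ZZ$ and $\sigma>0$, its recovery error is
\[
\Err(X,\Lambda,\sigma)=\sup\{\|x\|_2:\ \|x\|_X\le1,\ \|x\|_{\ell_2(\Lambda)}\le\sigma\}.
\]
\end{definition}
Suppose that an element of the unit ball of $X$ is observed on $\Lambda$ with a noise of $\ell_2$-norm at most $\sigma$. The best worst-case error over all algorithms lies between $\Err$ and $2\Err$. Indeed, if $x$ is admissible in the supremum, then both $x$ and $-x$ can produce zero observations. Conversely, any element of the unit ball that fits the observations within $\sigma$ has error at most $2\Err$.

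If $X\ne\{0\}$, then $\Err\to0$ as $\sigma\to0$ is possible only for sets with bounded gaps, since otherwise a fixed sequence can be shifted into a long gap. If $X$ is dense in $\ell_2$ and $\Lambda\neq\ZZ$, then $\Err=O(\sigma)$ is impossible, since the inequality $\|x\|_2\le C\|x\|_{\ell_2(\Lambda)}$ would extend from $X$ to $\ell_2$.

\begin{definition}
Let $g\in\ell_2$ have full spectrum, and let $1\le q\le2$. If $q>1$, assume also that $\w g$ is bounded. We denote by $X_q(g)$ the space of sequences $g*a$, $a\in\ell_q$, with the norm $\|a\|_q$.
\end{definition}
This is a time-invariant class. It is dense in $\ell_2$, because a sequence $x$ orthogonal to all shifts of $g$ satisfies $\w x\,\overline{\w g}=0$ a.e.

\begin{definition}
A sequence $g\in\ell_2$ has decay order $\alpha>1/2$ if $\sum_{|t|\ge N}|g(t)|^2=O(N^{1-2\alpha})$. In particular, this holds if $g(t)=O(|t|^{-\alpha})$.
\end{definition}

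From now on, $\alpha\in(1/2,1)$ is fixed. For $1\le q<1/\alpha$, put
\[
\theta_q=\frac{2-2\alpha q}{2-q},\qquad\hbox{so that}\quad\theta_1=2-2\alpha.
\]

\begin{theorem}\label{ThUp}
For any $\e\in(0,1)$, there exists a real causal sequence $g$ with
\begin{equation}\label{small}
g(0)=1,\qquad |g(t)|\le\e t^{-\alpha}\quad(t\ge1),\qquad\|\w g-1\|_\infty\le\e,
\end{equation}
and with the following property. For all $m\ge1$, $q\in[1,1/\alpha)$ and $\theta\in(0,\theta_q)$, there is $C>0$ such that
\begin{equation}\label{main}
\|a\|_2\le C\,\|g*a\|_{\ell_2(\Lambda)}^{\theta}\,\|a\|_q^{1-\theta}\qquad\hbox{for all } a\in\ell_q\hbox{ and all }\Lambda\in\Gaps_m.
\end{equation}
\end{theorem}
Thus the adjustment $a\mapsto g*a$ changes a signal by at most $\e\|a\|_2$, and the original signal is recovered along with the adjusted one. If $\|a\|_q\le1$ and the noise level is $\sigma$, then any $a'$ in the unit ball of $\ell_q$ for which $g*a'$ fits the observations within $\sigma$ satisfies $\|a-a'\|_2\le2C\sigma^\theta$.

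\begin{theorem}\label{ThLow}
Let $X$ be a time-invariant class, and let $g\in X$. Assume that either
\begin{itemize}
\item[(a)] $\Lambda=m\ZZ$, $m\ge2$, and the spectrum of $g$ has measure greater than $2\pi/m$; or
\item[(b)] $\Lambda\ne\ZZ$ is arbitrary, and ${\rm ess\,inf}\,|\w g|>0$.
\end{itemize}
Then the following holds.
\begin{itemize}
\item[(i)] If $g\in\ell_1$, then some nonzero element of $X$ vanishes on $\Lambda$.
\item[(ii)] If $g$ has decay order $\alpha$, then $\Err(X,\Lambda,\sigma)\ge c\,\sigma^{2-2\alpha}$ for some $c>0$ and all small $\sigma$.
\item[(iii)] Let $g$ have decay order $\alpha$, and let $X=X_q(g)$. If $q<1/\alpha$, then $\Err(X,\Lambda,\sigma)\ge c\,\sigma^{\theta_q}$ for some $c>0$ and all small $\sigma$. If $q>1/\alpha$, then some nonzero element of $X$ vanishes on $\Lambda$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{CorSharp}
\begin{itemize}
\item[(i)] Let $m\ge2$. Consider the time-invariant classes $X$ whose members of decay order $\alpha$ form a dense subset of $\ell_2$. The supremum of the exponents $\theta$ such that $\Err(X,m\ZZ,\sigma)=O(\sigma^\theta)$ for one of these classes equals $2-2\alpha$.
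\item[(ii)] For $g$ from Theorem \ref{ThUp}, every $q\in[1,1/\alpha)$, and every $\Lambda\ne\ZZ$ with bounded gaps,
\[
\Err(X_q(g),\Lambda,\sigma)=\sigma^{\theta_q+o(1)}\qquad\hbox{as }\sigma\to0.
\]
\end{itemize}
\end{corollary}
In (ii), the exponent is the same whether one sample is lost or only one sample in $m$ is kept.

The exponent tends to $0$ as $\alpha\to1$. The next theorem identifies the decay at which recovery itself becomes impossible.

\begin{theorem}\label{ThEnv}
Let $w(0)\ge w(1)\ge\dots$ be positive numbers.
\begin{itemize}
\item[(i)] If $\sum_tw(t)=\infty$, then there is a real causal $g\in\ell_2$ with full spectrum such that $|g(t)|\le w(t)$ for $t\ge0$ and, for every $m$,
\[
\sup_{\Lambda\in\Gaps_m}\Err(X_1(g),\Lambda,\sigma)\to0\qquad\hbox{as }\sigma\to0.
\]
\item[(ii)] If $\sum_tw(t)<\infty$, and $g$ has full spectrum and satisfies $|g(t)|\le w(|t|)$, then for every $m\ge2$ some nonzero element of $X_1(g)$ vanishes on $m\ZZ$.
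\end{itemize}
\end{theorem}

\section{Applications to sampling in continuous time}
Let $\tau>0$, and let ${\cal P}_\tau$ be the space of continuous functions $f\in L_1(\R)$ whose Fourier transform vanishes outside $[-\pi/\tau,\pi/\tau]$. The critical sampling step for this space is $\tau$. With $g$ from Theorem \ref{ThUp}, put
\[
\ww f(t)=f(t)+\sum_{k\ge1}g(k)f(t-k\tau).
\]
This adjustment is linear and causal, commutes with all real shifts, and preserves the band.

\begin{corollary}\label{CorCT}
For $f\in{\cal P}_\tau$, we have $\|\ww f-f\|_{L_2(\R)}\le\e\|f\|_{L_2(\R)}$. For all $m\ge1$ and $\theta\in(0,2-2\alpha)$, there is $C>0$ such that
\[
\|f\|_{L_2(\R)}+\|f\|_{L_\infty(\R)}\le C\Big(\sum_{k\in\Lambda}|\ww f(k\tau)|^2\Big)^{\theta/2}\|f\|_{L_1(\R)}^{1-\theta}
\]
for all $f\in{\cal P}_\tau$ and $\Lambda\in\Gaps_m$.
\end{corollary}
\begin{remark}{\rm
Applied to differences, this shows that an $L_1$-bounded family in ${\cal P}_\tau$ is recovered on the whole line, with a H\"older rate, from samples of $\ww f$ taken at $1/m$ of the Nyquist rate. The robustness statement in Corollary 2 of \cite{D16} needs no $L_1$-bound, but it covers finitely many points and gives no rate.}
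\end{remark}

\section{Proofs}
We put $s=\alpha-1/2\in(0,1/2)$. The letters $C$ and $c$ denote positive constants that may change from line to line. In the proof of Theorem \ref{ThUp}, they may depend on the filter and on the fixed parameters, such as $\alpha$, $m$ and $\theta$. They do not depend on the input, on $\Lambda\in\Gaps_m$, or on the scales.

We use the following consequence of the theorem of Krahmer, Mendelson and Rauhut (\cite{KMR}, Theorem 1.1 and its subgaussian version in Section 4). Let $\Gamma$ consist of $H$ prescribed rows of the circulant matrix generated by a standard Gaussian vector in $\R^n$. There is an absolute constant $C$ such that, if $H\ge Ck\log^2k\log^2n$, then with probability at least $1-n^{-\log n\log^2k}$,
\begin{equation}\label{rip}
\|\Gamma b\|_2\le2\sqrt H\,\|b\|_2\quad\hbox{for all $b$ with at most $k$ nonzero entries.}
\end{equation}

Let $\xi(t)$, $t\in\ZZ$, be independent standard real Gaussian variables. The first lemma is a small ball estimate that is uniform in the sampling set. Its proof uses Maurey's empirical method, as in \cite{RV,KMR}, and a splitting of the Fourier transform by size in the spirit of \cite{HR}. For related estimates for random convolutions, see \cite{MRW,MP}.

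\begin{lemma}\label{LemBall}
Let $m\ge1$ and $\delta\in(0,1/2)$. There is $c>0$ such that, almost surely, for all sufficiently large integers $H$,
\[
\frac1H\sum_{n\in\Lambda\cap[0,H)}|(b*\xi)(n)|\ge c\left(\|b\|_2-H^{\delta-1/2}\|b\|_1\right)
\]
for all $\Lambda\in\Gaps_m$ and all real $b$ supported in $[-H^2,H^2]$.
\end{lemma}

{\em Proof of Lemma \ref{LemBall}}. Let $A=H^{1/2-\delta}$, and let ${\cal B}$ be the set of real $b$ supported in $[-H^2,H^2]$ with $\|b\|_2=1$ and $\|b\|_1\le A$. Put
\[
\Phi(y)=\frac1H\sum_{j=0}^{\lfloor H/m\rfloor-1}\ \min_{jm\le n<(j+1)m}|y(n)|.
\]
By homogeneity, it is enough to show that $\Phi(b*\xi)\ge c$ on ${\cal B}$, outside an event whose probability is summable in $H$. Note that
\begin{equation}\label{lip}
|\Phi(y)-\Phi(y')|\le H^{-1/2}\|y-y'\|_{\ell_2([0,H))}.
\end{equation}

{\em Step 1: continuity in $b$.} The map $b\mapsto(b*\xi)|_{[0,H)}$ is a submatrix of a Gaussian circulant matrix of order $2H^2+H$. Apply (\ref{rip}) with $k=\lceil H^{1-\delta}\rceil$; the failure probabilities are summable. Split a vector into groups of $k$ entries in order of decreasing modulus. The $\ell_2$-norm of each group after the first is at most $k^{-1/2}$ times the $\ell_1$-norm of the preceding group. Hence $H^{-1/2}\|b*\xi\|_{\ell_2([0,H))}\le2\|b\|_2+2k^{-1/2}\|b\|_1$ for every $b$ supported in $[-H^2,H^2]$. By (\ref{lip}),
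\begin{equation}\label{cont}
|\Phi(b*\xi)-\Phi(b'*\xi)|\le2\|b-b'\|_2+4H^{-\delta/2},\qquad b,b'\in{\cal B}.
\end{equation}

{\em Step 2: a fixed $b$.} For $T>0$, let $\nu_b(T)=\|\min(|\w b|,T)\|_2$, and let $\kappa=1/(16m^2)$. We claim that, for $H\ge m$,
\begin{equation}\label{one}
{\bf P}\big(\Phi(b*\xi)\le\kappa\nu_b(T)\big)\le\exp\Big(-\frac{\kappa^2\nu_b(T)^2H}{2T^2}\Big).
\end{equation}
The stationary Gaussian process $b*\xi$ has spectral density $|\w b|^2$. It is therefore distributed as $Y+Y'$, where $Y$ and $Y'$ are independent real stationary Gaussian processes and $Y$ has spectral density $\min(|\w b|,T)^2$. Condition on $Y'$, and write $\nu=\nu_b(T)$. Each $Y(n)$ has variance $\nu^2$, so $|Y(n)+Y'(n)|\le\nu/(2m)$ with probability less than $1/(2m)$. Each minimum in $\Phi$ thus has mean at least $\nu/(4m)$. There are at least $H/(2m)$ minima, so the conditional mean of $\Phi(Y+Y')$ is at least $2\kappa\nu$.

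The covariance matrix of $Y|_{[0,H)}$ has norm at most $T^2$. By (\ref{lip}), $\Phi(Y+Y')$ is a $TH^{-1/2}$-Lipschitz function of a standard Gaussian vector. The Gaussian concentration inequality gives (\ref{one}).

{\em Step 3: a partition of ${\cal B}$.} Let $0<T\le A$ and $b\in{\cal B}$. Consider a random vector equal to $A\,{\rm sign}(b(u))e_u$ with probability $|b(u)|/A$, and to $0$ with the remaining probability. Let $b^\circ$ be the average of $l$ independent copies. By Hoeffding's inequality, for each $\omega$,
\[
{\bf P}\big(|\w{b^\circ}(\omega)-\w b(\omega)|>T/2\big)\le4\exp\big(-lT^2/(16A^2)\big).
\]
By Bernstein's inequality, the maximum modulus of a trigonometric polynomial of degree $H^2$ is at most twice its maximum on a fixed grid of $CH^2$ points. So, for $l=\lceil C(A/T)^2\log H\rceil$, some value of $b^\circ$ satisfies $\|\w{b^\circ}-\w b\|_\infty\le T$. There are at most $(4H^2+3)^l$ possible averages.

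Thus ${\cal B}$ splits into at most $\exp(C(A/T)^2\log^2H)$ cells, such that $\|\w b-\w{b'}\|_\infty\le2T$ for $b,b'$ in one cell. For such a pair, $|\w b-\w{b'}|\le2\min(|\w b|,T)+2\min(|\w{b'}|,T)$ pointwise, and so
\begin{equation}\label{cell}
\|b-b'\|_2\le2\nu_b(T)+2\nu_{b'}(T).
\end{equation}

{\em Step 4: the choice of a level.} Put $\eta=\kappa/16$, $T_j=AH^{-j\delta/2}$ and $J=\lceil1/\delta\rceil$. For $b\in{\cal B}$, we have $\nu_b(T_0)=1$, whereas $\nu_b(T_J)\le T_J\le H^{-\delta}<\eta^J$ for large $H$. Hence ${\cal B}$ is covered by the sets
\[
{\cal B}_j=\{b\in{\cal B}:\ \nu_b(T_j)\ge\eta^j,\ \nu_b(T_{j+1})<\eta^{j+1}\},\qquad0\le j<J.
\]
Apply Step 3 with $T=T_{j+1}$, and choose one point of ${\cal B}_j$ in each cell that meets ${\cal B}_j$. This gives at most $\exp(CH^{(j+1)\delta}\log^2H)$ points, chosen independently of $\xi$. By (\ref{one}) with $T=T_j$, each chosen point $b'$ satisfies $\Phi(b'*\xi)\ge\kappa\eta^j$ except with probability at most $\exp(-cH^{(j+2)\delta})$. For large $H$, the union of all these exceptional events has probability at most $J\exp(-cH^{2\delta})$.

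Outside this union and the exceptional event of Step 1, (\ref{cont}) and (\ref{cell}) give
\[
\Phi(b*\xi)\ge\kappa\eta^j-8\eta^{j+1}-4H^{-\delta/2}\ge\kappa\eta^J/4,\qquad b\in{\cal B}_j,
\]
for large $H$. $\Box$

\subsubsection*{The filter}
By the Gaussian tail bound and the Salem--Zygmund estimate (\cite{Ka}, Chapter 6), almost surely there is $C$ such that
\begin{equation}\label{sz}
|\xi(n)|\le C\log(en),\qquad\sup_\omega\Big|\sum_{t=1}^n\xi(t)e^{-i\omega t}\Big|\le C\sqrt n\,\log(en),\qquad n\ge1.
\end{equation}
Fix a realization for which (\ref{sz}) holds and the conclusion of Lemma \ref{LemBall} holds with $\delta=s/2$ for every $m$. The rest of the proof of Theorem \ref{ThUp} is deterministic.

Let $r(t)=c_0t^{-\alpha}/\log(et)$ for $t\ge1$ and $r(t)=0$ for $t\le0$, where $c_0>0$. Put
\[
g=e_0+r\xi.
\]
Below, $R$, $R'$, $R_0$, $N$ and $L$ belong to $\{1,2,4,\dots\}$. Let $\rho(u)=\min(1,(2-u)_+)$, and define
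\[
g^R(t)=g(t)\rho(t/R),\qquad g_1=g^1,\qquad g_R=g^R-g^{R/2}\quad(R\ge2).
\]
These sequences are supported in $[0,2R)$. For $R\ge2$, the sequence $g_R$ is the product of $\xi$ and a weight that is supported in $(R/2,2R)$ and has total variation at most $Cc_0R^{-\alpha}/\log(eR)$. Summation by parts and (\ref{sz}) give $\|\w{g_R}\|_\infty\le Cc_0R^{-s}$, with $C$ independent of $c_0$. Summing over $R$ and using the first bound in (\ref{sz}), we see that (\ref{small}) holds for small $c_0$. We fix such a $c_0$. Then, for all $R$,
\begin{equation}\label{blocks}
\|\w{g_R}\|_\infty\le CR^{-s},\qquad\|\w g-\w{g^R}\|_\infty\le CR^{-s}.
\end{equation}

Let ${\cal D}_R$ be the partition of $\ZZ$ into the intervals $I=[kR,(k+1)R)$. For such an interval, put
\[
I^*=[(k-4)R,(k+4)R),\qquad\chi_I(n)=\Big(1-\frac{|n-kR|}{2R}\Big)_+.
\]
The function $\chi_I$ is supported in $I^*$, and $\chi_I\ge1/2$ on $I$.

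\begin{lemma}\label{LemLoc}
For $a\in\ell_2$ and $I\in{\cal D}_R$,
\[
\|g*(\chi_Ia)-\chi_I\,(g^R*a)\|_2\le CR^{-s}\|a\|_{\ell_2(I^*)}.
\]
\end{lemma}

{\em Proof of Lemma \ref{LemLoc}}. By (\ref{blocks}), we may replace $g$ by $g^R$. The expression $g^R*(\chi_Ia)-\chi_I(g^R*a)$ depends only on $a|_{I^*}$. So it is enough to bound by $CR^{-s}$ the norm of the commutator of convolution with $g^R$ and multiplication by $\chi_I$.

By (\ref{blocks}) and Bernstein's inequality, the commutator of this convolution with multiplication by $e^{i\lambda n}$ has norm
\[
\|\w{g^R}(\cdot+\lambda)-\w{g^R}\|_\infty\le C\sum_{R'}(R')^{-s}\min(1,R'|\lambda|)\le C|\lambda|^s.
\]
Since $\chi_I(n)=(2\pi)^{-1}\int_{-\pi}^\pi F_{2R}(\lambda)e^{i\lambda(n-kR)}d\lambda$, the claim follows from (\ref{fejer}). $\Box$

\subsubsection*{Short and long echoes}
Let $P_R$ replace a sequence by its average on each interval of ${\cal D}_R$. For a given $N$ and for $R\le N$, put
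\[
\|y\|_*=\big\|P_N|y|\big\|_2,\qquad\langle y\rangle_R=(P_R|y|^2)^{1/2},\qquad\|y\|_{[R]}=\|\langle y\rangle_R\|_*.
\]
Both $\|\cdot\|_*$ and $\|\cdot\|_{[R]}$ are norms that are monotone in $|y|$. A time shift increases $\|\cdot\|_*$ by a factor of at most $2$, since a shifted interval of ${\cal D}_N$ meets at most two intervals of ${\cal D}_N$. By the inequalities of Jensen and H\"older, for $R\le R'\le N$ and $0\le\theta<1$,
\begin{gather}
\|y\|_*\le\|y\|_{[R]}\le\|y\|_{[R']}\le\|y\|_{[N]}=\|y\|_2,\label{mono}\\
\big\|P_R|y|\big\|_*=\|y\|_*\le N^{-1/2}\|y\|_1,\qquad
\big\||y|^\theta|z|^{1-\theta}\big\|_*\le\|y\|_*^\theta\|z\|_*^{1-\theta}.\label{holder}
\end{gather}
Let $(U_Ry)(n)=\sum_{j=-4}^3y(n+jR)$. Then $\|U_Ry\|_*\le16\|y\|_*$, and for $n\in I\in{\cal D}_R$,
\begin{equation}\label{nbr}
\|y\|_{\ell_2(I^*)}\le R^{1/2}(U_R\langle y\rangle_R)(n),\qquad\|y\|_{\ell_1(I^*)}=R\,(U_RP_R|y|)(n).
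\end{equation}

Fix $m$. For a real $a\in\ell_1$ and $\Lambda\in\Gaps_m$, put
\[
E=\|g*a\|_{\ell_2(\Lambda)},\qquad K=N^{-1/2}\|a\|_1,\qquad M_R=R^{-s}\|a\|_{[R]},\qquad M=\sum_{R\le N}M_R.
\]
In particular, $M_N=N^{-s}\|a\|_2$. The number $M_R$ bounds the echo of length $R$. Indeed, $\|g_R*a\|_{\ell_2(I)}\le CR^{-s}\|a\|_{\ell_2(I^*)}$ for $I\in{\cal D}_R$ by (\ref{blocks}), so (\ref{nbr}) gives
\begin{equation}\label{echo}
\|g_R*a\|_{[R]}\le CM_R.
\end{equation}

We call $\theta\in[0,1-2s)$ {\em admissible} if there is $C$ such that $\|a\|_2\le CE^\theta\|a\|_1^{1-\theta}$ for all real $a\in\ell_1$ and all $\Lambda\in\Gaps_m$. The exponent $0$ is admissible, since $\|a\|_2\le\|a\|_1$. By taking geometric means with this inequality, we see that the admissible exponents form an interval. Put
\[
\Delta(\theta)=\frac12-\frac{s}{1-\theta}.
\]
This function decreases from $1/2-s$ at $\theta=0$ to $0$ at $\theta=1-2s=2-2\alpha$.

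\begin{lemma}\label{LemShort}
If $\theta$ is admissible, then for all $R\le N$,
\[
M_R\le C(E+M)^\theta\big(R^{\Delta(\theta)}K\big)^{1-\theta}.
\]
\end{lemma}

{\em Proof of Lemma \ref{LemShort}}. Let $y=\Ind_\Lambda|g^R*a|+R^{-s}|a|$. By Lemma \ref{LemLoc}, $\|g*(\chi_Ia)\|_{\ell_2(\Lambda)}\le C\|y\|_{\ell_2(I^*)}$ for $I\in{\cal D}_R$. Applying admissibility to $\chi_Ia$, we get
\[
\|a\|_{\ell_2(I)}\le C\|y\|_{\ell_2(I^*)}^\theta\|a\|_{\ell_1(I^*)}^{1-\theta}.
\]
By (\ref{nbr}), this gives the pointwise inequality
\[
\langle a\rangle_R\le CR^{(1-\theta)/2}\big(U_R\langle y\rangle_R\big)^\theta\big(U_RP_R|a|\big)^{1-\theta}.
\]
Since $(1-\theta)/2-s=(1-\theta)\Delta(\theta)$, it follows from (\ref{holder}) that $M_R\le C\|y\|_{[R]}^\theta(R^{\Delta(\theta)}K)^{1-\theta}$.

To estimate $y$, write $g^R=g-(g-g^N)-\sum_{R<R'\le N}g_{R'}$. By (\ref{blocks}), (\ref{mono}) and (\ref{echo}),
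\[
\|y\|_{[R]}\le E+CN^{-s}\|a\|_2+\sum_{R<R'\le N}\|g_{R'}*a\|_{[R']}+M_R\le E+CM.\qquad\Box
\]

The next lemma shows that the scales close to $N$ are controlled by much shorter ones. Let $d=\lceil12/s\rceil$, let $Q\ge4$ be a power of $2$, and put
\begin{equation}\label{scales}
H=Q^{d-8},\qquad R_0=Q^{d-1},\qquad N=Q^d,\qquad L=Q^{d+1}.
\end{equation}
Since $d>24$ and $ds\ge8(1+s)$, we have $2L\le H^2$ and $H^{1+s}\ge N$.

\begin{lemma}\label{LemLong}
For the scales (\ref{scales}), and for all $Q$ above a threshold independent of $a$ and $\Lambda$,
\[
M\le C\log^2N\,\Big(E+K+\sum_{R\le R_0}M_R\Big).
\]
\end{lemma}

{\em Proof of Lemma \ref{LemLong}}. Let $h=g^L-g^{R_0}$. Then $h=v\xi$, where $v(t)=r(t)(\rho(t/L)-\rho(t/R_0))$. The weight $v$ is nonnegative, is supported in $(R_0,2L)$, and equals $r$ on $[2R_0,L]$. Moreover,
\begin{equation}\label{v}
\|v\|_2\le CR_0^{-s},\qquad\sup_t|v(t+1)-v(t)|\le CR_0^{-1-\alpha}.
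\end{equation}
For $n\in\ZZ$, put
\[
b_n(u)=a(u)v(n-u),\qquad S(n)=\|b_n\|_2.
\]
We estimate $\|S\|_*$ from below and from above.

Let $R_0\le R\le N$. If $n$ and $u$ lie in the same interval of ${\cal D}_R$, then $n+3R-u\in(2R,4R)\subset[2R_0,L]$. Hence $v(n+3R-u)\ge cR^{-\alpha}/\log N$, and so $S(n+3R)\ge cR^{-s}\langle a\rangle_R(n)/\log N$. Therefore
\begin{equation}\label{Slow}
M_R\le C\log N\,\|S\|_*,\qquad R_0\le R\le N.
\end{equation}

For the upper estimate, we compare $h*a$ with $b_n*\xi$ on $[n,n+H)$. Since $(h*a)(k)=(b_k*\xi)(k)$, for $k$ in this interval we have
\[
|(h*a)(k)-(b_n*\xi)(k)|\le\sum_{j=n}^{n+H-1}\big|((b_{j+1}-b_j)*\xi)(k)\big|.
\]
Each difference $b_{j+1}-b_j$ is supported in $[j-2L,j-R_0]\subset[n-2L,n-1]$. By (\ref{v}), its $\ell_2$-norm is at most $CR_0^{-1-\alpha}\|a\|_{\ell_2([n-2L,n])}$. On the right side, $\xi$ can be replaced by $\xi\Ind_{[1,3L]}$, whose transform is bounded by $C\sqrt L\log L$ according to (\ref{sz}). The Cauchy--Schwarz inequality gives
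\[
\frac1H\sum_{k=n}^{n+H-1}|(h*a)(k)-(b_n*\xi)(k)|\le Cz_1(n),
\]
where
\[
z_1(n)=\sqrt{HL}\,(\log L)\,R_0^{-1-\alpha}\|a\|_{\ell_2([n-2L,n])}.
\]

Now apply Lemma \ref{LemBall} to the set $\Lambda-n\in\Gaps_m$ and to the sequence $b_n(\cdot+n)$, which is supported in $[-2L,0]\subset[-H^2,H^2]$. Since $\|b_n\|_1=(|a|*v)(n)$, we obtain
\begin{equation}\label{Sup}
S(n)\le\frac CH\sum_{k=n}^{n+H-1}\Ind_\Lambda(k)|(h*a)(k)|+Cz_1(n)+z_2(n),\qquad z_2=H^{(s-1)/2}\,|a|*v.
\end{equation}
By (\ref{scales}) and (\ref{v}),
\begin{align*}
\|z_1\|_2&\le C\sqrt H\,L(\log L)R_0^{-1-\alpha}\|a\|_2=CQ^{\alpha-2}(\log L)M_N\le CQ^{-s}M,\\
\|z_2\|_2&\le CH^{(s-1)/2}R_0^{-s}\|a\|_1\le CH^{-(1+s)/2}\|a\|_1\le CK.
\end{align*}
Further, $h=g-(g-g^L)-\sum_{R\le R_0}g_R$, and $L^{-s}\|a\|_2=Q^{-s}M_N$. By (\ref{blocks}), (\ref{mono}) and (\ref{echo}),
\[
\|\Ind_\Lambda(h*a)\|_*\le E+CQ^{-s}M+C\sum_{R\le R_0}M_R.
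\]
The first term in (\ref{Sup}) is a constant times an average of shifts of $\Ind_\Lambda|h*a|$. Take the norm $\|\cdot\|_*$ in (\ref{Sup}), and sum (\ref{Slow}) over the $O(\log N)$ values of $R$. This gives
\[
M\le C\log^2N\,\Big(E+K+\sum_{R\le R_0}M_R+Q^{-s}M\Big).
\]
Since $M$ is finite and $Q^{-s}\log^2N\to0$, the last term is absorbed for large $Q$. $\Box$

\subsubsection*{Proofs of the theorems and corollaries}
{\em Proof of Theorem \ref{ThUp}}. Property (\ref{small}) was established above. As $g$ is real, it is enough to prove (\ref{main}) for real $a$.

We begin with $q=1$. Let $\theta$ be admissible, and let $\Delta=\Delta(\theta)>0$. Summing Lemma \ref{LemShort} over $R\le R_0$ and using Lemma \ref{LemLong}, we get
\[
E+M\le C\log^2N\,\Big(E+K+(E+M)^\theta(R_0^\Delta K)^{1-\theta}\Big).
\]
Hence $E+M\le C(\log N)^p(E+R_0^\Delta K)$, where $p=2/(1-\theta)$. Put $\Delta'=(1-1/d)\Delta$, so that $R_0^\Delta=N^{\Delta'}$. Since $M\ge N^{-s}\|a\|_2$, for $\|a\|_1=1$ we obtain
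\begin{equation}\label{twoterm}
\|a\|_2\le C(\log N)^pN^s\big(E+N^{\Delta'-1/2}\big)
\end{equation}
for all sufficiently large powers $N$ of $2^d$.

If $E=0$, then $N\to\infty$ gives $a=0$, because $\Delta'<1/2-s$; so this case does not occur. If $E>0$ is small, choose $N$ with $N^{\Delta'-1/2}$ within a constant factor of $E$. Then (\ref{twoterm}) gives
\[
\|a\|_2\le C\log^p(1/E)\,E^{\theta'},\qquad\theta'=1-\frac s{1/2-\Delta'},
\]
and $\Delta(\theta')=\Delta'$. If $E$ is bounded away from zero, we use $\|a\|_2\le1$. Thus every exponent in $[0,\theta')$ is admissible. In particular, there is an admissible $\theta''$ with $\Delta(\theta'')=(1-1/(2d))\Delta(\theta)$. The number $d$ does not depend on $\theta$. Starting from $\theta=0$ and iterating, we find admissible exponents with arbitrarily small $\Delta$. So all $\theta\in[0,2-2\alpha)$ are admissible.

Now let $1<q<1/\alpha$ and $\|a\|_q=1$. Then $E=\|g*a\|_{\ell_2(\Lambda)}<2$. Take $\sigma\in(E,2]$, define $\lambda$ by $\lambda^{1-q/2}=\sigma$, and put $a'=a\Ind_{\{|a|>\lambda\}}$. We have
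\[
\|a'\|_1\le\lambda^{1-q},\qquad\|a-a'\|_2\le\sigma,\qquad\|g*a'\|_{\ell_2(\Lambda)}\le3\sigma.
\]
For an admissible $\theta$, it follows that
\[
\|a\|_2\le\sigma+C\sigma^{1-(1-\theta)q/(2-q)}.
\]
The last exponent increases to $\theta_q<1$ as $\theta$ increases to $2-2\alpha$. Letting $\sigma$ decrease to $E$ proves (\ref{main}). $\Box$

\medskip
{\em Proof of Theorem \ref{ThLow}}. We first find $a\in\ell_2$, with $\w a$ bounded, such that $y=g*a$ is nonzero and vanishes on $\Lambda$. In case (b), choose $u\notin\Lambda$ and put $\w a(\omega)=e^{-iu\omega}/\w g(\omega)$, so that $y=e_u$.

In case (a), two of the $m$ translates of the spectrum by multiples of $2\pi/m$ overlap in positive measure. So there is $\beta=2\pi j/m$, $1\le j<m$, such that $\w g(\omega)\w g(\omega+\beta)\ne0$ on a set of positive measure. Consider the bounded Lipschitz functions
\[
\psi(z)=\frac{\bar z}{1+|z|^2},\qquad\varphi(z)=z\psi(z)=\frac{|z|^2}{1+|z|^2}
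\]
on the complex plane, and put
\[
\w a(\omega)=e^{-i\omega}\psi(\w g(\omega))\left[\varphi(\w g(\omega+\beta))-e^{i\beta}\varphi(\w g(\omega-\beta))\right].
\]
Then $\w y(\omega)=W(\omega)-W(\omega-\beta)$, where $W(\omega)=e^{-i\omega}\varphi(\w g(\omega))\varphi(\w g(\omega+\beta))$. Hence
\[
y(t)=\frac{1-e^{i\beta t}}{2\pi}\int_{-\pi}^\pi W(\omega)e^{i\omega t}d\omega.
\]
This vanishes on $m\ZZ$, and $y(1)\ne0$.

Statement (i) is a standard application of Wiener's lemma. If $g\in\ell_1$, this lemma gives $a\in\ell_1$ in both cases. The series $\sum_ua(u)g(\cdot-u)$ then converges in $X$, so $y\in X$.

Now let $g$ have decay order $\alpha$. A sequence $x\in\ell_2$ has this decay order if and only if
\begin{equation}\label{besov}
\|\w x(\cdot-\lambda)-\w x\|_2\le C|\lambda|^s,\qquad|\lambda|\le\pi.
\end{equation}
Indeed, the square of the left side is $\sum_t|x(t)|^2|e^{i\lambda t}-1|^2$. For one implication, we sum over the blocks $R\le|t|<2R$. For the other, we take $\lambda=1/R$ and keep one block.

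Property (\ref{besov}) is preserved by translation, by composition with Lipschitz functions, and by sums and products of bounded functions that have it. Since $1/z$ is Lipschitz on $\{|z|\ge c\}$, the sequences $a$ and $y$ have decay order $\alpha$ in both cases. By H\"older's inequality,
\begin{equation}\label{lq}
\|a\|_{\ell_q(\{R\le|t|<2R\})}\le CR^{1/q-\alpha},\qquad1\le q\le2.
\end{equation}
If $q>1/\alpha$, then $a\in\ell_q$, which proves the last assertion of (iii).

For (ii), put $q=1$; for the first assertion of (iii), take the given $q<1/\alpha$. Let $a_N(t)=(1-|t|/N)_+a(t)$ and $y_N=g*a_N\in X$. In (ii), we have $\|y_N\|_X\le\|g\|_X\|a_N\|_1$, and in (iii), $\|y_N\|_X=\|a_N\|_q$. In both cases, (\ref{lq}) gives
\[
\|y_N\|_X\le CN^{1/q-\alpha}.
\]
To compare $y_N$ with $y$ without assuming that $\w g$ is bounded, we use the identity
\[
[\w a(\omega-\lambda)-\w a(\omega)]\,\w g(\omega)=[\w y(\omega-\lambda)-\w y(\omega)]+\w a(\omega-\lambda)\,[\w g(\omega)-\w g(\omega-\lambda)].
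\]
The right side has $L_2$-norm at most $C|\lambda|^s$. Integrating against $F_N(\lambda)d\lambda/2\pi$ and using (\ref{fejer}), we get $\|y_N-y\|_2\le CN^{-s}$. Thus $\|y_N\|_{\ell_2(\Lambda)}\le CN^{-s}$, and $\|y_N\|_2\ge c$ for large $N$. After division by $CN^{1/q-\alpha}$, this shows that
\[
\Err(X,\Lambda,CN^{1/2-1/q})\ge cN^{\alpha-1/q}.
\]
Since $\Err$ is monotone in $\sigma$ and $\theta_q=(1/q-\alpha)/(1/q-1/2)$, the lower bounds follow. $\Box$

\medskip
{\em Proof of Corollary \ref{CorSharp}}. Statement (ii) follows from Theorem \ref{ThUp} and from Theorem \ref{ThLow}(iii) in case (b).

A class as in (i) contains a sequence $g$ of decay order $\alpha$ with $\|g-e_0\|_2^2<1/2$. Since $|\w g-1|=1$ outside the spectrum of $g$, this spectrum has measure greater than $\pi\ge2\pi/m$. By Theorem \ref{ThLow}(ii), $\theta\le2-2\alpha$. Conversely, for $g$ from Theorem \ref{ThUp}, the finite linear combinations of shifts of $g$ have decay order $\alpha$ and are dense in $\ell_2$. So $X_1(g)$ is one of the classes in question, and it attains every $\theta<2-2\alpha$. $\Box$

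\medskip
{\em Proof of Theorem \ref{ThEnv}}. Statement (ii) is contained in Theorem \ref{ThLow}(i).

For (i), replace $w(t)$ by $\min(w(t),1/(1+t))$. The series still diverges by the Cauchy condensation test, and now $w$ is square summable. Let $\zeta(t)$, $t\in\ZZ$, be independent and uniformly distributed on $[-1,1]$. By the ergodic theorem, we can fix a realization such that, for all positive integers $m$ and $p$, the vectors $(\zeta(jm-p),\dots,\zeta(jm+m+p))$, $j\ge0$, are equidistributed in the corresponding cube. Put $g(t)=w(t)\zeta(t)$ for $t\ge0$, and $g(t)=0$ for $t<0$. The spectrum of $g$ is full, since a nonzero function in the Hardy space $H^2$ has nonzero boundary values a.e.

We first show that $g*a$ does not vanish identically on $\Lambda\in\Gaps_m$ if $0\ne a\in\ell_1$. We may assume that $a$ is real and $\|a\|_\infty=1$. Choose $p$ such that $a'=a\Ind_{[-p,p]}$ satisfies $\|a-a'\|_1\le1/(8m^2)$; then $\|a'\|_\infty=1$. Put
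\[
\mu_j=\min_{jm\le n<(j+1)m}|(a'*\zeta)(n)|,\qquad V_k=\sum_{0\le j<k}w(jm)\ge\frac1m\sum_{0\le t<km}w(t).
\]
Note that $V_k\to\infty$. For random $\zeta$, each $(a'*\zeta)(n)$ has density at most $1/2$, so $\mu_j\ge1/(2m)$ with probability at least $1/2$. For our realization, the arithmetic means of $\mu_j$ therefore converge to a limit of at least $1/(4m)$. The weights $w(jm)$ are nonincreasing and have a divergent sum, so summation by parts shows that $V_k^{-1}\sum_{j<k}w(jm)\mu_j$ has the same limit.

For $p\le jm\le n<(j+1)m$, we have
\[
|(g*a')(n)-w(jm)(a'*\zeta)(n)|\le\|a\|_1\big(w(jm-p)-w(jm+m+p)\big),
\]
and the right side is summable in $j$. Also, by monotonicity of $w$,
\[
\sum_{0\le n<km}|(g*(a-a'))(n)|\le\|a-a'\|_1\sum_{0\le t<km}w(t)\le\frac{V_k}{8m}.
\]
Consequently,
\[
\sum_{n\in\Lambda\cap[0,km)}|(g*a)(n)|\ge\Big(\frac1{8m}-o(1)\Big)V_k\to\infty,
\]
which proves the claim.

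Now suppose that $\|a_k\|_1\le1$, $\Lambda_k\in\Gaps_m$, and $\|g*a_k\|_{\ell_2(\Lambda_k)}\to0$. We must show that $\|g*a_k\|_2\to0$. Assume that $\|a_k\|_\infty\not\to0$. After shifting $a_k$ and $\Lambda_k$ and passing to a subsequence, we have $a_k\to a$ and $\Ind_{\Lambda_k}\to\Ind_\Lambda$ pointwise, where $a\in\ell_1$, $a(0)\ne0$ and $\Lambda\in\Gaps_m$. Since $g(t)\to0$ and $\|a_k\|_1\le1$, we also have $g*a_k\to g*a$ pointwise. Hence $g*a=0$ on $\Lambda$, contrary to the claim.

Thus $\|a_k\|_2^2\le\|a_k\|_\infty\to0$. The functions $\w{a_k}$ are bounded by $1$ and tend to zero in measure, so $\|\w g\,\w{a_k}\|_2\to0$ by dominated convergence. $\Box$

\medskip
{\em Proof of Corollary \ref{CorCT}}. By Bernstein's inequality, for every $t$,
\[
\tau\sum_k|f(t+k\tau)|\le\|f\|_{L_1(\R)}+\tau\|f'\|_{L_1(\R)}\le(1+\pi)\|f\|_{L_1(\R)}.
\]
So the series for $\ww f$ converges absolutely. The adjustment multiplies the Fourier transform of $f$ by $\w g(\tau\omega)$, and (\ref{small}) gives the first assertion. For $a(k)=f(k\tau)$, we have $\ww f(k\tau)=(g*a)(k)$. The Sampling Theorem gives $\|f\|_{L_2(\R)}=\sqrt\tau\|a\|_2$ and $\|f\|_{L_\infty(\R)}\le\|a\|_2$. It remains to apply (\ref{main}) with $q=1$. $\Box$

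\section{Discussion and open questions}
Recovery below the Nyquist rate on a dense class, as in \cite{D16}, is compatible with time invariance, with arbitrary sampling sets with bounded gaps, and with a H\"older bound for the whole sequence. It requires slow decay. A time-invariant class with exponent $\theta\in(0,1)$ on $m\ZZ$ contains no sequence that has both spectrum of measure greater than $2\pi/m$ and decay order greater than $1-\theta/2$. Several questions are not settled here.
\begin{enumerate}
\item Theorem \ref{ThUp} gives all exponents below $2-2\alpha$. We do not know whether the endpoint is attained. We have not optimized the dependence of the constant on $m$ and $\e$.
\item The filter in Theorem \ref{ThUp} is not explicit. Any explicit sequence $\xi$ that satisfies (\ref{sz}) and the conclusion of Lemma \ref{LemBall} would provide one.
\item Does Theorem \ref{ThLow}(ii) hold for every $\Lambda$ whose lower Beurling density is less than the normalized measure of the spectrum of $g$? This would be a version of Landau's density theorem for H\"older stability.
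\item The extension to two-dimensional sequences raised in \cite{D16} is natural in the present setting, since our proofs do not use prediction. We have not carried it out.
\end{enumerate}

\end{document}
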